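# Approximate Best-Set Identification under Arbitrary Packing Constraints with Heterogeneous Reward Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent samples $n$ arms with known sub-Gaussian variance proxies $\sigma_i^2$. With probability $1-\delta$, it must return a member of a family $\mathcal F$ of arm sets that becomes optimal once each mean is moved by at most $\epsilon$. For every downward-closed $\mathcal F$, we show that the worst-case sample complexity is

$$
\Theta\left(\frac{V}{\epsilon^2}\Big(\ln\frac1\delta+\max_{x:\ \mathbb P(X_x\in\mathcal F)\ge 1/2}\ \sum_{i=1}^n p_i\ln\big(1+\tfrac{x_i}{p_i}\big)\Big)\right)
$$

whenever $\ln(1/\delta)\ge(\ln\ln n)^2$. Here $V=\sum_i\sigma_i^2$, $p_i=\sigma_i^2/V$, and $X_x$ contains each arm $i$ independently with probability $x_i$. For larger $\delta$, the upper bound has an extra term $V\epsilon^{-2}(\ln\ln n)^2$. The upper bound comes from an algorithm that samples heavily only inside sets with short descriptions. The lower bound uses means with independent random signs.

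## 1 Introduction

In pure exploration of a multi-armed bandit, an agent draws samples in order to make one good decision. The simplest method estimates every mean to accuracy $\epsilon$, and the union bound then costs a factor $\ln n$. A basic question is how much of this factor adaptive sampling can remove. With equal variances, all of it can be removed for the best arm (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004), and $\ln m$ remains for the top $m$ arms (Kalyanakrishnan et al., 2012).

Zhou and Tian (2022) found that the remaining factor is not simply the logarithm of the size of the answer. With unequal variances, $\ln m$ gives way to an entropy-like expression built from three subsets of the arms. Their result suggests that some entropy, determined jointly by the constraint and the variances, governs identification in general. We identify this entropy for all packing constraints, meaning all families closed under taking subsets. Matchings, matroid intersections, knapsacks and independent sets of hypergraphs are examples.

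For a concrete case, suppose two lists of $L$ items are to be paired, and each of the $n=L^2$ pair scores is measured with unit noise. In an assignment problem any matching is allowed. In a sequence alignment problem the pairs must not cross. Both problems have solutions of size $L$ and exponentially many feasible sets. Yet at constant confidence, assignment needs $\Theta(n\epsilon^{-2}\ln n)$ samples, while we show that alignment needs only $O(n\epsilon^{-2}(\ln\ln n)^2)$. The reason is that many independently scattered pairs can form a matching, but few can form an alignment.

The main difficulty is the upper bound. A general family has no exchange property on which to base an elimination rule, and refining a few estimates can move the empirical optimum far away. Our algorithm improves a solution at a sequence of decreasing scales, and at each scale it chooses a region to sample heavily. We show that if these regions are expensive in total, then a widely spread product distribution produces feasible sets.

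Such a distribution is in turn a hard prior, by the change-of-measure inequality of Zhou and Tian. The two bounds agree up to a universal constant and an additive $(\ln\ln n)^2$. We do not know whether the additive term can be removed.

## 2 Related Works

Combinatorial pure exploration was introduced by Chen et al. (2014). Our notion of approximate optimality is due to Chen, Gupta and Li (2016). They obtained $O(n\epsilon^{-2}\ln(k/\delta))$ samples for matroids of rank $k$ with bounded rewards, and asked about matchings and matroid intersections. That paper and Zhou and Tian (2022) are the closest to ours.

Instance-dependent bounds for general families were given by Chen et al. (2017), Cao and Krishnamurthy (2019), and Katz-Samuels et al. (2020). They leave open the logarithmic factor studied here. Cao and Krishnamurthy normalize gaps by the symmetric difference, as we do. For a packing family with unit variances and normalized gap $\epsilon$, their worst-case upper bound is at least of order $n\epsilon^{-2}\ln n$, and they show that uniform sampling needs this many samples. Maiti, Xu and Jamieson (2026) study adaptivity when $\epsilon$ bounds the error in total value, which is a different criterion.

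The same logarithm appears in computation with noisy bits (Feige et al., 1994; Gu, Li and Xu, 2026). Kenyon and King (1994) reduce it to the logarithm of a certificate size. Tánczos and Castro (2013) recover several kinds of structured supports by locating a region and then refining it. To our knowledge, no earlier work determines this factor for arbitrary packing constraints and arbitrary means.

We borrow four ideas. The improvement step follows Ekeland (1974). Reusing samples by bounding description length follows Dwork et al. (2015). Simulating a distribution by multiplicative weights follows Trevisan, Tulsiani and Vadhan (2009). Covering all feasible sets by a few nearly feasible sets is the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015), whose probabilistic form in Campos and Samotij (2024) is nearest to ours. We prove the versions that we need.

## 3 Preliminary

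**System model:** There are $n\ge3$ arms. Pulls of arm $i$ are independent and $\sigma_i^2$-sub-Gaussian with unknown mean $\mu_i\in\mathbb R$. The proxies are known. Put $V=\sum_i\sigma_i^2$ and $p_i=\sigma_i^2/V$. For a vector $z$, write $z(A)=\sum_{i\in A}z_i$. We assume $\epsilon\le\min_i\sigma_i$, so that rounding sample sizes costs only a constant factor.

**Feasible sets:** The agent knows a nonempty family $\mathcal F\subseteq2^{[n]}$. Let $\mathcal F^\downarrow$ consist of all subsets of its members. We call $\mathcal F$ a *packing family* if $\mathcal F=\mathcal F^\downarrow$ and every singleton is feasible. The second condition only discards arms that can never be chosen.

**$(\epsilon,\delta)$ best-set identification:** A set $A\in\mathcal F$ is *$\epsilon$-optimal* if

$$
\mu(B)-\mu(A)\le\epsilon\,|A\triangle B|\qquad\text{for all }B\in\mathcal F.
$$

Equivalently, $A$ is optimal after $\epsilon$ is added to the means in $A$ and subtracted from the others. For the family of $m$-subsets, this implies that each chosen arm is $2\epsilon$-approximate top-$m$.

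**Worst-case sample complexity:** An algorithm samples and stops adaptively. It is *valid* if, on every instance, its output is $\epsilon$-optimal with probability at least $1-\delta$. Let $\mathrm{SC}(\epsilon,\delta,\mathcal F,\sigma^2_{1:n})$ be the infimum, over valid algorithms, of the worst-case expected number of pulls.

**Measure of complexity:** For $x\in[0,1]^n$, let $X_x$ contain each $i$ independently with probability $x_i$. The *threshold entropy* is

$$
h=h(\mathcal F,p)=\max\Big\{\sum_i p_i\ln\big(1+x_i/p_i\big):\ \mathbb P(X_x\in\mathcal F^\downarrow)\ge\tfrac12\Big\}.
$$

By Jensen's inequality, $h\le\ln(1+n)$. All constants hidden in $O,\Omega,\Theta$ are universal.

## 4 Main Result: Worst-case Sample Complexity

**Theorem 4.1.** *For every packing family and every $0<\delta\le0.1$,*

$$
\Omega\Big(\frac V{\epsilon^2}\big(\ln\tfrac1\delta+h\big)\Big)\le\mathrm{SC}(\epsilon,\delta,\mathcal F,\sigma^2_{1:n})\le O\Big(\frac V{\epsilon^2}\big(\ln\tfrac1\delta+h+(\ln\ln n)^2\big)\Big).
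$$

*In particular, the bounds match whenever $\ln(1/\delta)+h\ge(\ln\ln n)^2$.*

The hard instances have all means equal to $\pm2\epsilon$, and their positive arms form a feasible set. Thus, up to the additive term, optimizing over arbitrary real means is no harder than recovering a planted feasible set.

A first guess for the complexity would allow the random feasible set to have any distribution. Identifying sets with indicator vectors, this gives

$$
\bar h=\max_{y\in\operatorname{conv}\mathcal F}\sum_ip_i\ln(y_i/p_i).
$$

This is the Shannon entropy of $p$ minus the convex-corner entropy of Csiszár et al. (1990). The next lemma shows that the guess is right for some families and far too large for others.

**Lemma 4.2.** *Let $\mathcal F$ be a packing family.*

1. *We have $h\le\bar h+\ln5$.*
2. *If $\mathcal F$ is an intersection of $d$ matroids, then $h\ge\bar h/3-\ln(4\sqrt d)$.*
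3. *For non-crossing matchings in $K_{L,L}$ with equal variances, $\bar h\ge\ln(L/2)$ but $h=O(1)$.*

Three special cases illustrate the theorem.

- For sets of size at most $m$, we get $1+h=\Theta\big(1+\sum_ip_i\ln\min(m,1/p_i)\big)$. Then $V\epsilon^{-2}(\ln\frac1\delta+h)$ has the order of the three-term formula of Zhou and Tian (Appendix A). Their upper bound for top-$m$ has no additive term.
- For matchings in $K_{L,L}$ with equal variances, the point $y_i=1/L$ gives $h=\Theta(\ln n)$. Estimating every arm is optimal.
- For non-crossing matchings, the factor $\ln n$ falls to at most $(\ln\ln n)^2$. Hence neither the solution size nor $\bar h$ determines the complexity.

## 5 Algorithms

### 5.1 Adapting Existing Algorithms

**Naive estimation:** Estimate every mean to accuracy $\epsilon$ with confidence $1-\delta/n$, and return the empirical optimum. This is valid and takes $O(V\epsilon^{-2}\ln(n/\delta))$ samples.

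**Elimination:** Median elimination and its matroid extension protect each arm of an optimal set by a union bound. With equal variances they pay the logarithm of the solution size on all arms. The last example above shows that this can be wasteful.

**Locating and refining:** Suppose the arms form $\sqrt n$ blocks, and a feasible set must lie in one block. It is natural to choose a block from rough estimates and sample only that block heavily. Three obstacles arise in general. No blocks are given. Refining one region can make another relevant. Finally, we cannot afford fresh rough estimates each time this happens. The algorithm below handles all three.

### 5.2 The Container Refinement Algorithm

**Theorem 5.1.** *For every nonempty $\mathcal F$, downward closed or not, and every $0<\delta\le0.1$, there is a valid algorithm whose expected number of samples is*

$$
O\big(V\epsilon^{-2}(\ln(1/\delta)+h+(\ln\ln n)^2)\big).
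$$

**Normalization.** Naive estimation suffices if $n$ is bounded or $\delta<1/n$. So let $\ell=\ln n$ exceed a large universal constant. Decreasing $\delta$ if necessary, assume $1/n\le\delta\le1/\ell$. This adds at most $\ln\ell$ to $\ln(1/\delta)$.

Replace each $\sigma_i^2$ by $\sigma_i^2+V/n^2$, so that $p_i\ge1/(2n^2)$. This at most doubles $V$. It raises $h$ by at most $\ln(1+n^2)/n\le1$, because $u\mapsto u\ln(1+x/u)$ is increasing and subadditive. Finally, rescale so that $\epsilon=6$.

An estimate of *depth* $D$ is the mean of $\lceil2\sigma_i^2D\rceil$ fresh pulls of arm $i$. Its error exceeds $z$ with probability at most $2e^{-Dz^2}$. We say that it *costs* $p_iD$. The number of samples is at most $3V$ times the total cost.

**A fixed target vector.** Take an estimate $b_i$ of depth $30\ln\ell$ for each arm. Let $w_i$ be an independent estimate of depth $4\ell$, drawn only when first needed. Define

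$$
v_i=\begin{cases}w_i&\text{if }|w_i-b_i|>4,\\ b_i&\text{otherwise.}\end{cases}
$$

Let $\mathcal G$ be the event that $|w_i-\mu_i|\le1$ and $|b_i-\mu_i|\le\ell-1$ for all $i$. It has probability at least $1-n^{-2}$. On $\mathcal G$,

$$
\|v-\mu\|_\infty\le5,\qquad\|v-b\|_\infty\le\ell,\qquad v_i\ne b_i\ \Rightarrow\ |b_i-\mu_i|>3.
$$

It therefore suffices to find a set that is $1$-optimal for $v$. The set $Z=\{i:|b_i-\mu_i|>1\}$ satisfies $\mathbb E\,p(Z)\le2\ell^{-30}$. The lemmas below condition on values of $(b,w)$ in $\mathcal G$.

We access $v$ in two ways.

- To *read* arm $i$ is to obtain $w_i$, and hence $v_i$. We charge $4\ell p_i$ for every read.
- To *screen* arm $i$ at depth $D\ge30\ln\ell$ is to take a fresh estimate of that depth. If it differs from $b_i$ by more than $2$, we read the arm and report $v_i$. Otherwise we report $b_i$.

A screen *misses* if its report is not $v_i$. Screens miss independently, each with probability at most $2e^{-D}$.

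**The search subroutine.** Its input is an ordered finite list of options, a size bound $r$, an integer $k\ge1$, and a record $u$ with $u_i\in\{b_i,v_i\}$. Option $o$ has a known score function

$$
\Phi_o(z)=c_o+\sum_{i\in S_o}\pm z_i,\qquad |S_o|\le r.
$$

Let $H=\{i:p_i>1/(r\ell^2)\}$, so that $|H|\le r\ell^2$. Divide the other arms into at most $3\ell$ dyadic classes according to $p_i$.

**Search** takes the first option $o$ maximizing $\Phi_o(u)$. It reads $S_o\setminus H$ one class at a time, starting from the lightest, and corrects $u$. If a class yields at least $k$ corrections, it restarts with the corrected record. If no class does, it returns $o$. Corrections are discarded when the call ends.

**Lemma 5.2.** *Let $U$ be the set of arms in $\bigcup_oS_o$ on which the input record differs from $v$. Let $o^*$ be the first maximizer of $\Phi_o(v)$, and put $\xi=|U\cap(S_{o^*}\cup H)|$. Search costs at most $4/\ell+8\ell r\,p(U)/k$, and its output $o$ satisfies*

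$$
\Phi_o(v)\ge\Phi_{o^*}(v)-2\ell\xi-3\ell^2(k-1).
$$

*If $k=1$ and $\xi=0$, then $o=o^*$.*

**Scales.** Let $T$ be the least power of two with $\ell^{20T}\ge n\ell$, and define $J$ by $T2^{-J}=64$. Then $T\le\ell$ and $J=O(\ln\ell)$. Put

$$
g_t=\ell^{20(T-t)},\qquad a_t=t/\ell,\qquad\lambda_t=g_{t+1}/3,\qquad N_t=g_t^{1/10}.
$$

Let $t_j=T(1-2^{-j})$ and $\theta_j=g_{t_j}$. For $0\le j<J$, *epoch* $j$ consists of the steps $t_j\le t<t_{j+1}$. Note that

$$
\theta_0\le(n\ell)^2,\qquad\theta_{j+1}=\sqrt{\theta_j},\qquad\theta_J=\ell^{1280}.
$$

**Objectives.** The state at step $t$ is a solution $A_t\in\mathcal F$ and a set $Y_t$ of arms that have been screened deeply. Define

$$
f_t(B)=v(B)-v(A_t)-a_{t+1}|B\triangle A_t|,\qquad\mathcal B_t=\{B\in\mathcal F:|B\triangle A_t|\le2\ell g_t\}.
$$

For $Y\supseteq Y_t$, let $v^Y_i=v_i$ on $Y$ and $v^Y_i=b_i-2\ell$ off $Y$. Put

$$
f_t(B,Y)=v^Y(B)-v(A_t)-a_{t+1}|B\triangle A_t|.
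$$

This penalizes the use of arms outside $Y$:

$$
f_t(B)-3\ell|B\setminus Y|\le f_t(B,Y)\le f_t(B)-\ell|B\setminus Y|.\tag{1}
$$

Epoch $j$ has a *library* $\mathcal L_j$ of arm sets, supplied by Lemma 5.3 below. A *container* is a formula in unions and intersections of library sets, and it also denotes the set it defines. Its length $\operatorname{len}(C)$ is its number of leaves. For $B\in\mathcal B_t$ and $\operatorname{len}(C)\le4N_t$, set

$$
\Psi_t(B,C)=f_t(B,Y_t\cup C)-\lambda_t\Big(p(C\setminus Y_t)+\frac{\operatorname{len}(C)}{N_t}\Big).
$$

> **Algorithm 1: Container refinement**
>
> Let $A_0$ maximize $b(A)$ over $\mathcal F$, and let $Y_0=\emptyset$. For $t=0,\dots,t_J$:
>
> 1. **Sweep.** If $t=t_j$ with $j<J$, compute $\mathcal L_j$ and screen all arms afresh at depth $30\ln\ell$.
> 2. **Select.** If $t=t_J$, put $C_t=[n]$. Otherwise obtain $(B_t,C_t)$ by running Search on $\Psi_t$, with $r=3\ell g_t$ and $k=\lceil g_t\ell^{-25}\rceil$. The record consists of the latest sweep's reports only.
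> 3. **Refine.** Put $Y_{t+1}=Y_t\cup C_t$. Screen $Y_{t+1}\setminus Y_t$ at depth $\ln(g_t^2/\delta)$. Call these the *deep* screens.
> 4. **Update.** Obtain $A_{t+1}$ by running Search over $B\in\mathcal B_t$ on $f_t(B,Y_{t+1})-f_t(A_t,Y_{t+1})$, with $r=3\ell g_t$ and $k=1$. The record consists of the reports of all deep screens so far.
>
> Return $A_{t_J+1}$. If any operation would take the total cost above $\ell$, abandon the run and use naive estimation with fresh samples and confidence $1-n^{-2}$.

The score in line 2 depends on $v$ only within $(B\triangle A_t)\cup(A_t\setminus Y_t)$. The score in line 4 depends on $v$ only within $(B\triangle A_t)\cap Y_{t+1}$.

The threshold entropy enters through the following deterministic lemma. For $j\le J-2$, put

$$
E_j=A_{t_{j+2}}\setminus Y_{t_j}.
$$

These are the arms that are in use two epochs later but were not yet refined when epoch $j$ began.

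**Lemma 5.3.** *There is a rule that computes $\mathcal L_j$ from the states up to time $t_j$, with $\emptyset,[n]\in\mathcal L_j$ and $\ln|\mathcal L_j|\le\theta_j^{1/10}$, such that the following holds. For every sequence of states with $A_{t+1}\in\mathcal B_t$, there are $K_j\in\mathcal L_j$, $j\le J-2$, with*

$$
|E_j\setminus K_j|\le2\theta_j^{1/3}\qquad\text{and}\qquad\sum_jp(K_j)\ln\theta_j\le400h.
$$

Define the *ideal run* by removing the cost limit and letting $A_{t+1}$ be the true first maximizer in line 4. The ideal run does not depend on the outcomes of the deep screens. The next lemma shows that one sweep serves a whole epoch.

**Lemma 5.4.** *With probability at least $1-n^{-2}$, the ideal run satisfies, for all $t\le t_J$,*

$$
\max_{B\in\mathcal F}\big[v(B)-v(A_t)-a_t|B\triangle A_t|\big]\le g_t,\qquad|A_t\setminus Y_t|\le g_t,\tag{2}
$$

*and, for all $t<t_J$,*

$$
\Psi_t(B_t,C_t)\ge\max\Psi_t-\lambda_t/\ell^2,\tag{3}
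$$

$$
f_t(A_{t+1})\ge\max_{\mathcal F}f_t-g_{t+1},\qquad\operatorname{len}(C_t)\le3N_t.\tag{4}
$$

The sets $K_j$ are known only in hindsight. The algorithm nevertheless competes with them.

**Lemma 5.5.** *If the ideal run satisfies (2)–(4), then for $j\le J-2$,*

$$
p(Y_{t_{j+1}}\setminus Y_{t_j})\le3p(K_j)+6/\ell.
$$

The four lemmas are proved in Appendix B. We will also use two simple facts. First, (2) gives $f_t(B)\le g_t-|B\triangle A_t|/\ell$. Hence, for $B\in\mathcal F$,

$$
f_t(B)\ge-g_t\ \Longrightarrow\ B\in\mathcal B_t.\tag{5}
$$

Since $f_t(A_t)=0$, every maximizer of $f_t$ lies in $\mathcal B_t$. Second, the triangle inequality gives

$$
v(B)-v(A_{t+1})-a_{t+1}|B\triangle A_{t+1}|\le f_t(B)-f_t(A_{t+1}).\tag{6}
$$

*Proof of Theorem 5.1.* We first ignore the cost limit.

**Accuracy.** Condition on $(b,w)\in\mathcal G$ and on sweeps for which the ideal run satisfies (2)–(4). This fixes the ideal run and reveals nothing about the outcomes of the deep screens. Each arm of $Y_{t+1}$ is missed by its deep screen with probability at most $2\delta/g_t^2$.

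In line 4, the set $S_{o^*}\cup H$ is fixed and has at most $4\ell^3g_t$ arms. Hence $\xi=0$ in every update, except with probability $\sum_t8\delta\ell^3/g_t\le\delta/2$. By Lemma 5.2 and induction, the actual run then equals the ideal run.

At the last step $Y_{t+1}=[n]$, so the output maximizes $f_t$ over $\mathcal B_t$, and therefore over $\mathcal F$. By (6) and $a_{t+1}\le1$, it is $1$-optimal for $v$. It is thus $6$-optimal for $\mu$.

**Stopping time.** We bound the expected cost on the event just described.

- The estimates $b_i$ and the sweeps cost $30(J+1)\ln\ell=O(\ln^2\ell)$.
- Each arm is screened at most $\ell$ times. Outside $Z$, a screen causes a read with probability at most $2\ell^{-30}$. These reads have expected cost at most $4\ell^2(\mathbb Ep(Z)+2\ell^{-30})=O(1)$.
- Each selection costs at most $4/\ell+24\ell^{27}p(Z)$, since $U\subseteq Z$. Each update has expected cost at most $4/\ell+48\ell^2\delta/g_t$. There are at most $\ell$ steps, so the expected total is $O(1)$.
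- Each arm has one deep screen. The last epoch and the final step use depth $\ln(1/\delta)+O(\ln\ell)$. By Lemmas 5.3 and 5.5, all deep screens together cost at most

$$
\ln\tfrac1\delta+2\sum_{j\le J-2}\big(3p(K_j)+6/\ell\big)\ln\theta_j+O(\ln\ell)=O\big(\ln\tfrac1\delta+h+\ln\ell\big).
$$

Now restore the cost limit. The cost becomes at most a constant times the smaller of $\ell$ and the unrestricted cost. The exceptional events, including failure of naive estimation, have total probability at most $\delta/2+3n^{-2}\le\delta$. They contribute $O(\delta\ell)=O(1)$ to the expected cost. ∎

*Remark.* The theorem concerns samples only. The algorithm enumerates feasible sets and containers, and its constants are very large.

## 6 The Lower Bound

**Theorem 6.1.** *For every packing family and $0<\delta\le0.1$,*

$$
\mathrm{SC}(\epsilon,\delta,\mathcal F,\sigma^2_{1:n})\ge\frac V{\epsilon^2}\max\Big\{\frac{\ln(1/\delta)}{16},\ \frac{h-12}{128}\Big\}.
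$$

Since $\ln(1/\delta)>2$, this and Theorem 5.1 give Theorem 4.1.

### 6.1 Constraints on a Valid Algorithm

This subsection adapts the argument of Zhou and Tian to a general family. Fix a valid algorithm with finite worst-case expected stopping time.

For $F\in\mathcal F$, consider Gaussian arms with variances $\sigma_i^2$, mean $2\epsilon$ on $F$, and mean $-2\epsilon$ elsewhere. Then $\mu(F)-\mu(A)=2\epsilon|A\triangle F|$, so $F$ is the only $\epsilon$-optimal set. Let $n_i(F)$ be the expected number of pulls of arm $i$ on this instance.

Write $F+i$ and $F-i$ for adding and removing an arm. If $i\notin F$ and $F+i\in\mathcal F$, let $q_i(F)$ be the probability of returning $F$ on the instance $F+i$. Different wrong answers are disjoint events, so

$$
\sum_{i\in M}q_i(M-i)\le\delta\qquad\text{for all }M\in\mathcal F.\tag{7}
$$

The change-of-measure inequality (Kaufmann, Cappé and Garivier, 2016, Lemma 1) compares two instances. It states that the sum over arms of expected pulls times Kullback–Leibler divergence is at least the binary divergence between the two probabilities of any event determined at stopping. Apply it to the instances $F$ and $F+i$ and the event of returning $F$. Since $q_i(F)\le0.1$,

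$$
\frac{8\epsilon^2}{\sigma_i^2}\,n_i(F)\ge0.9\ln\frac1{q_i(F)}-\ln2\ge\frac12\ln\frac1{q_i(F)}.\tag{8}
$$

### 6.2 The Two Terms of the Lower Bound

*Proof of Theorem 6.1.* For the first term, take $F=\emptyset$, use $q_i(\emptyset)\le\delta$, and sum the bounds on $n_i(\emptyset)$ from (8).

For the second, let $x$ attain $h$. The polynomial $\psi(\alpha)=\mathbb P(X_{\alpha x}\in\mathcal F)$ takes values in $[1/2,1]$ on $[0,1]$. So some $\alpha\in[1/4,1/2]$ has $-\psi'(\alpha)\le2$. Put $X=X_{\alpha x}$. Differentiating one coordinate at a time gives the Margulis–Russo formula

$$
-\psi'(\alpha)=\sum_ix_i\beta_i,\qquad\beta_i=\mathbb P(X-i\in\mathcal F,\ X+i\notin\mathcal F).
$$

Let $I=\{i:\beta_i\le1/4\}$. Then $\sum_{i\notin I}x_i\le8$, so arms outside $I$ contribute at most $8$ to $h$.

For $i\in I$, the event $X+i\in\mathcal F$ has probability at least $1/4$ and is independent of whether $i\in X$. Hence $\Gamma_i=\{i\notin X,\ X+i\in\mathcal F\}$ has probability at least $1/8$. Put $\bar q_i=\mathbb E[q_i(X)\mid\Gamma_i]$. Averaging (7) over the feasible values $M$ of $X$ gives

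$$
\delta\ge\sum_{i\in I}\frac{\alpha x_i}{1-\alpha x_i}\,\mathbb P(\Gamma_i)\,\bar q_i\ge\frac1{32}\sum_{i\in I}x_i\bar q_i.
$$

Also,

$$
\ln\Big(1+\frac{x_i}{p_i}\Big)=\ln\frac1{\bar q_i}+\ln\Big(\bar q_i+\frac{x_i\bar q_i}{p_i}\Big)\le\ln\frac1{\bar q_i}+\frac{x_i\bar q_i}{p_i}.
$$

Therefore $h\le12+\sum_{i\in I}p_i\ln(1/\bar q_i)$. By (8) and Jensen's inequality, the worst-case expected number of pulls is at least

$$
\sum_{i\in I}\mathbb E\big[\mathbf 1_{\Gamma_i}n_i(X)\big]\ge\frac V{128\epsilon^2}\sum_{i\in I}p_i\ln\frac1{\bar q_i}\ge\frac{V(h-12)}{128\epsilon^2}.\qquad∎
$$

## 7 Conclusion

Under any packing constraint, the worst-case cost of identification is governed by how widely a product distribution can spread, relative to the variances, while its sample remains feasible. The characterization is tight up to constants when $\ln(1/\delta)+h\ge(\ln\ln n)^2$. Removing this condition remains open, as does finding an efficient implementation.

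## A Proofs for Section 4

*Proof of Lemma 4.2.*

**Part 1.** Let $x$ attain $h$, and list $X_x$ in index order. Let $A$ be its longest feasible initial segment. Let $A'$ consist of the next element, or be empty if there is none. Arm $i$ lies in $A\cup A'$ whenever $i\in X_x$ and $X_x\cap[i-1]\in\mathcal F$, which has probability at least $x_i/2$. Thus

$$
\frac{x+p}5\le\frac{2\mathbb E\mathbf 1_A+2\mathbb E\mathbf 1_{A'}+p}5\in\operatorname{conv}\mathcal F,
$$

and $h\le\bar h+\ln5$.

**Part 2.** Let $y$ attain $\bar h$, and put $\gamma=1/(2\sqrt d)$. For $j\ge0$, let level $j$ contain the arms with $8^j\le y_i/p_i<8^{j+1}$. On level $j$, set $x_i=\gamma2^jp_i\le\gamma4^{-j}y_i$. Set $x_i=0$ on the remaining arms. Order the arms by level, and let $X_{\le j}$ be the part of $X_x$ on levels at most $j$.

If $X_x$ is dependent in one of the matroids, some element of it is spanned by earlier ones. Whether $i$ is so spanned is independent of whether $i\in X_x$. Moreover, $y(\operatorname{span}S)\le|S|$ for every $S$. So the probability of dependence is at most

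$$
\sum_j\gamma4^{-j}\,\mathbb E\,y(\operatorname{span}X_{\le j})\le\sum_j\gamma4^{-j}\cdot\gamma2^j=\frac1{2d}.
$$

A union bound gives $\mathbb P(X_x\in\mathcal F)\ge1/2$. Every arm satisfies $\ln(1+x_i/p_i)\ge\frac13\ln(y_i/p_i)-\ln(4\sqrt d)$, which proves the claim.

**Part 3.** Identify the arms with $[L]^2$, so that feasible sets are strictly increasing chains. The $2L-1$ diagonals are feasible and partition the arms. Hence $\bar h\ge\ln(L/2)$.

Let $x$ attain $h$, and let $\gamma_z$ be the fraction of arms with $x_i\ge z/n$. Then $h=\int_0^n\gamma_z\,dz/(1+z)$.

Fix $1\le z\le n$. Cut the grid into cells of side $\lfloor\sqrt{n/z}\rfloor$, allowing smaller cells at the boundary. The array of cells has at most $6\sqrt z$ anti-diagonals, and a chain meets at most one cell of each. Some anti-diagonal holds at least $\gamma_zn/(6\sqrt z)$ of the arms counted by $\gamma_z$.

A cell holding $k$ of these arms has $kz/n\le1$, so $X_x$ meets it with probability at least $kz/(2n)$. The number of cells met on this anti-diagonal is therefore a sum of independent indicators with mean at least $\gamma_z\sqrt z/12$. It is at most $1$ with probability at least $1/2$, so Chebyshev's inequality forces its mean below $8$. Thus $\gamma_z\le96/\sqrt z$, and $h=O(1)$. ∎

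**Calculation for top-$m$.** Put $h_m=\sum_ip_i\ln\min(m,1/p_i)$. The point $y_i=\min(1,mp_i)$ gives $\bar h\ge h_m$. For an optimal $y$, Jensen's inequality gives

$$
\bar h-h_m\le\ln\sum_i(p_iy_i+y_i/m)\le\ln2.
$$

By Lemma 4.2, $1+h=\Theta(1+h_m)$.

Zhou and Tian group the variances dyadically. Their set $G^m$ is the union of the classes with more than $2m$ arms, and $G^l$ is the rest. The set $G^r$ consists of $G^l$ and $2m$ arms from each large class. Their formula is $V\epsilon^{-2}(\ln\frac1\delta+h')$, where

$$
h'=p(G^m)\ln m+p(G^l)\operatorname{Ent}(\sigma^2_{G^r})
$$

and $\operatorname{Ent}$ is the entropy of the normalized vector.

Let $\eta=\sum_{i\in G^r}p_i\ln(1/p_i)$. Arms of $G^m$ have $p_i\le1/m$, so

$$
p(G^m)\ln m\le h_m\le p(G^m)\ln m+\eta.
$$

Since $G^r$ has at most $2m$ arms per class, those with $p_i<m^{-2}$ contribute $O(1)$ to $\eta$. Hence $\eta\le2h_m+O(1)$, and $h'\le h_m+\eta=O(1+h_m)$.

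Conversely, if $p(G^l)\ge1/2$, then $\eta\le2p(G^l)\operatorname{Ent}(\sigma^2_{G^r})+1$. Otherwise $h_m\le2p(G^m)\ln m$. In both cases $h_m\le2h'+1$.

## B Proofs for Section 5

*Proof of Lemma 5.2.* Suppose a pass restarts at a class with weights in $[y,2y)$. It has read at most $r$ arms, each of weight below $2y$, and so has cost at most $8\ell ry$. It has corrected arms of $U$ of total weight at least $ky$. No arm is corrected twice, so all such passes together cost at most $8\ell r\,p(U)/k$. The last pass costs at most $4\ell r/(r\ell^2)=4/\ell$.

Let $u$ be the record at the start of the last pass. It has at most $\xi$ errors on $S_{o^*}$ and at most $\xi+3\ell(k-1)$ errors on $S_o$. Each error has magnitude at most $\ell$, and $\Phi_o(u)\ge\Phi_{o^*}(u)$. This gives the inequality.

If $k=1$ and $\xi=0$, both scores are exact. Then $o$ and $o^*$ both maximize the score under $u$ and under $v$. The rule of taking the first maximizer forces $o=o^*$. ∎

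*Proof of Lemma 5.3.* Put $s_j=\lceil\theta_j^{1/100}\rceil$ and $\kappa_j=s_j^{-2}$. Once $E_j$ is known, at time $t_{j+2}$, we will either declare epoch $j$ inactive or assign it a distribution $\pi_j$ on $E_j$. All arbitrary choices below follow a fixed order. For a distribution $\nu$ and a function $\varphi$ on $[n]$, write $\nu(\varphi)$ for the expectation.

**The library.** Let $\Sigma_j$ be a random set formed by taking $s_{j'}$ independent draws from $\pi_{j'}$ for each active $j'\le j-2$. Its law is known at time $t_j$. The *tests* of epoch $j$ are the functions

$$
\varphi_Q(i)=\mathbb P\big(\Sigma_j\cup Q\cup\{i\}\in\mathcal F^\downarrow\big),\qquad Q\subseteq[n],\ |Q|\le s_j^3.
$$

A *model* is a distribution obtained from $p$ by at most $6\ell s_j^4$ updates of the form

$$
\nu_i\leftarrow\nu_ie^{\kappa_j\varphi(i)}/\nu(e^{\kappa_j\varphi}).
$$

Here $\varphi$ is either a test or the indicator of $\{i:\nu_i<p_i/4\}$ for the current $\nu$. The *core* of a model is $\{i:\nu_i\ge p_i/4\}$.

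Let $\mathcal L_j$ consist of $[n]$ and all sets obtained by taking a union of at most $2\ell$ cores and deleting the arms with $p_i>1/s_j$. Each update has at most $(n+1)^{s_j^3}+1$ choices. Hence

$$
\ln|\mathcal L_j|=O(\ell^3s_j^7)\le\theta_j^{1/10}.
$$

**Every distribution has a model.** Given a distribution $\pi$, start from $\nu=p$. Update as long as some permitted $\varphi$ has $\pi(\varphi)>\nu(\varphi)+\kappa_j$. By Hoeffding's lemma, each update reduces $D(\pi\|\nu)$ by

$$
\kappa_j\pi(\varphi)-\ln\nu(e^{\kappa_j\varphi})\ge\kappa_j^2-\kappa_j^2/8\ge\kappa_j^2/2.
$$

Initially $D(\pi\|p)\le\ln(2n^2)\le3\ell$, so the process ends in a model. This model satisfies $\nu(\varphi_Q)\ge\pi(\varphi_Q)-\kappa_j$ for every test. The complement of its core has $\nu$-mass at most $1/4$, and hence $\pi$-mass at most $1/2$.

**Covering $E_j$.** If $|E_j|\le\theta_j^{1/3}$, declare $j$ inactive and put $K_j=\emptyset$. Otherwise, take a model for the uniform distribution on $E_j$ and remove its core from $E_j$. Repeat on the remainder until at most $\theta_j^{1/3}$ arms are left. Each round removes at least half of the remainder, so there are at most $2\ell$ rounds.

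Let $\pi_j$ be the average of the uniform distributions used, and $\nu_j$ the average of their models. Let $K_j$ be the library set formed from their cores. Fewer than $s_j$ arms have $p_i>1/s_j$, so $|E_j\setminus K_j|\le2\theta_j^{1/3}$. Moreover,

$$
\max_i\pi_j(i)\le\theta_j^{-1/3},\qquad\nu_j(i)\ge\frac{p_i}{8\ell}\ \ (i\in K_j),\qquad\nu_j(\varphi_Q)\ge\pi_j(\varphi_Q)-\kappa_j.\tag{9}
$$

**The models are jointly feasible.** For every active $j$, take $s_j$ independent draws from $\pi_j$. The bound on the step sizes gives

$$
|E_j\setminus A_{t_J}|\le\sum_{t\ge t_{j+2}}2\ell g_t\le3\ell\theta_j^{1/4}.
$$

So all the draws lie in $A_{t_J}$, except with probability $\sum_j3\ell s_j\theta_j^{-1/12}\le0.1$. In that case their union belongs to $\mathcal F^\downarrow$.

Now replace the draws from $\pi_j$ by draws from $\nu_j$, one at a time, going from the last epoch to the first. When replacing a draw of epoch $j$, condition on the set $Q$ of all other draws from epochs $j'\ge j-1$. It has at most $\ell s_j^2\le s_j^3$ elements. The draws from epochs $j'\le j-2$ still form an independent copy of $\Sigma_j$.

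The conditional probability that the union lies in $\mathcal F^\downarrow$ therefore changes from $\pi_j(\varphi_Q)$ to $\nu_j(\varphi_Q)$. By (9), it falls by at most $\kappa_j$. After all replacements, the union lies in $\mathcal F^\downarrow$ with probability at least $0.9-\sum_j1/s_j$.

**A product distribution.** Take instead a Poisson number of draws from $\nu_j$, with mean $s_j/2$, independently for each active $j$. By Chebyshev's inequality, this number exceeds $s_j$ with probability at most $2/s_j$. The union now has the law of $X_x$, where

$$
x_i=1-\exp\Big(-\frac12\sum_js_j\nu_j(i)\Big).
$$

Since $\mathcal F^\downarrow$ is downward closed,

$$
\mathbb P(X_x\in\mathcal F^\downarrow)\ge0.9-\sum_j3/s_j\ge1/2.
$$

If $i\in K_j$, then $s_jp_i\le1$, and (9) gives $x_i/p_i\ge s_j/(32\ell)\ge\theta_j^{1/200}$. The numbers $\ln\theta_j$ halve from one epoch to the next. Hence

$$
\sum_{j:\ i\in K_j}\ln\theta_j\le400\ln(1+x_i/p_i).
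$$

Multiplying by $p_i$ and summing over $i$ completes the proof. ∎

*Proof of Lemma 5.4.*

**One sweep is accurate for all relevant options.** Condition on the ideal run up to the start of epoch $j$, and write $\theta=\theta_j$. This fixes $\mathcal L_j$. For a step $t$ of the epoch, the sequence $(C_{t_j},\dots,C_{t-1})$ determines $(A_t,Y_t)$, because $v$ is fixed and the updates are exact. It therefore determines the first maximizer $o^*$ of $\Psi_t$, without reference to the sweep.

There are at most $(8|\mathcal L_j|)^{4N_t}$ containers of length at most $4N_t$. Since $N_t\le\theta^{1/10}$ and the epoch has at most $\ell$ steps, there are at most $\exp(\theta^{1/4})$ such sequences in all.

Fix a sequence whose resulting state satisfies (2). Each score in line 2 then involves at most $r=3\ell g_t$ arms, and $|S_{o^*}\cup H|\le4\ell^3g_t$. The sweep misses these arms independently, each with probability at most $2\ell^{-30}$. The number $\xi$ of misses satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. Hence

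$$
\xi\le16\ell^{-27}g_t+\theta^{1/3}\tag{10}
$$

except with probability $\exp(-\theta^{1/3})$. Since $\theta\ge\ell^{1280}$, a union bound gives (10) for all these sequences in all epochs, with probability at least $1-n^{-2}$. Assume this event.

**Induction.** Condition (2) holds at $t=0$, because $A_0$ maximizes $b$ and $g_0\ge n\ell$. Suppose it holds at $t<t_J$. By Lemma 5.2 and (10), the selection loses at most

$$
32\ell^{-26}g_t+2\ell\theta^{1/3}+3\ell^{-23}g_t\le\tfrac13\ell^{-22}g_t=\lambda_t/\ell^2,
$$

where we used $g_t\ge\sqrt\theta$. This is (3).

Let $B^*$ maximize $f_t$ over $\mathcal F$, with value $f^*\ge0$. By (5), the option $(B^*,[n])$ is allowed, and its score is at least $f^*-2\lambda_t$. So $\Psi_t(B_t,C_t)\ge f^*-3\lambda_t$. Since $f_t(B,Y)\le f^*$ always, we get $\operatorname{len}(C_t)\le3N_t$. By (1),

$$
f_t(A_{t+1})-\ell|A_{t+1}\setminus Y_{t+1}|\ge f_t(A_{t+1},Y_{t+1})\ge f_t(B_t,Y_{t+1})\ge f^*-g_{t+1}.
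$$

This proves (4) and $|A_{t+1}\setminus Y_{t+1}|\le g_{t+1}$. Together with (6), it proves (2) at $t+1$. ∎

*Proof of Lemma 5.5.* Write $\hat A=A_{t_{j+2}}$, $K=K_j$ and $\theta=\theta_j$. Fix a step $t$ of epoch $j$. We compare the selected option with one built from the later solution $\hat A$.

The slopes $a_s$ increase with $s$. So the triangle inequality and (4) give

$$
f_t(\hat A)\ge\sum_{s=t}^{t_{j+2}-1}f_s(A_{s+1})\ge f_t(A_{t+1})-2g_{t+2}.\tag{11}
$$

The right side is at least $-g_t$, so $\hat A\in\mathcal B_t$ by (5).

Suppose first that $t$ is not the last step of the epoch. Consider the container

$$
C'=(C_t\cup C_{t+1})\cap K.
$$

Since $N_{t+1}=N_t/\ell^2$, (4) gives

$$
\operatorname{len}(C')\le\operatorname{len}(C_t)+4N_t/\ell^2\le4N_t.
$$

So $(\hat A,C')$ is an allowed option at step $t$.

An arm of $\hat A$ outside $Y_t\cup C'$ lies either outside $Y_{t+2}$ or in $E_j\setminus K$. By (2) and the bound on the step sizes,

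$$
|\hat A\setminus(Y_t\cup C')|\le g_{t+2}+\sum_{s\ge t+2}2\ell g_s+2\theta^{1/3}\le4\ell g_{t+2}+2\theta^{1/3}.
$$

We have $\lambda_t=\ell^{20}g_{t+2}/3\ge\sqrt\theta/3$. Thus (1) and (11) give

$$
f_t(\hat A,Y_t\cup C')\ge f_t(A_{t+1})-\lambda_t/\ell^2.\tag{12}
$$

On the other hand,

$$
f_t(B_t,Y_{t+1})\le f_t(A_{t+1},Y_{t+1})\le f_t(A_{t+1}).
$$

Comparing the two options in (3) and dividing by $\lambda_t$, we obtain

$$
p(C_t\setminus Y_t)\le p(C'\setminus Y_t)+6/\ell^2=p\big(K\cap(Y_{t+2}\setminus Y_t)\big)+6/\ell^2.
$$

If $t$ is the last step of the epoch, take $C'=K$ instead. Inequality (12) still holds, and the same comparison gives $p(C_t\setminus Y_t)\le p(K)+6/\ell^2$.

Each arm belongs to $Y_{t+2}\setminus Y_t$ for at most two values of $t$, and the epoch has at most $\ell$ steps. Summing over the epoch gives $3p(K)+6/\ell$. ∎
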